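# A Curvature Bound on the Rate of the EM Algorithm over All Regular Exponential-family Completions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The fraction of missing information, which governs the local rate of the EM algorithm, is minimized over all choices of complete data that form a regular exponential family, parameter expansion being allowed. For independent, identically distributed observations it is at least $1-1/\kappa_\infty$, where $\kappa_\infty$ is a supremum-norm relative of Efron's curvature of the observed model. If the log-likelihood is analytic uniformly in the observation, then in large samples a single completion comes arbitrarily close to this bound throughout any given compact parameter set. Without expansion the bound can be approached at any one point, but not always at all points together. A second curvature gives the exact pointwise optimum when observations are completed separately and the M-step need only be concave. Applications are made to genetic linkage, normal mixtures and the multivariate $t$ distribution.

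*Keywords*: EM ALGORITHM; MISSING INFORMATION; PARAMETER EXPANSION; STATISTICAL CURVATURE

## 1. INTRODUCTION

We ask how much the EM algorithm can be speeded by a better choice of complete data. Dempster, Laird and Rubin (1977), hereafter DLR, identified its rate near a maximum with the largest fraction of missing information. They observed that one model for the observations arises from many complete-data models. In their reply to the discussion they added that a choice which makes the fraction small may make the M-step hard. We measure this conflict for two kinds of easy M-step: the moment equations of a regular exponential family, and the maximization of a concave function.

Let $\mathbf y=(y_1,\ldots,y_n)$ be independent observations with density $g(y|\phi)$, where $\phi$ has $r$ components. A *completion* is a family of densities $f(x|\eta)$, together with maps $x\to\mathbf y(x)$ and $\eta\to\phi=R(\eta)$, such that

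$$\prod_{i=1}^n g(y_i|R(\eta))=\int_{\mathscr X(\mathbf y)}f(x|\eta)\,dx, \tag{1.1}$$

where $\mathscr X(\mathbf y)$ is the set of $x$ mapped to $\mathbf y$. The complete data $x$ need have no physical meaning.

The linkage example of DLR shows the idea of the bound. There are 197 animals, with counts $(125,18,20,34)$ in cells of probability $\frac14(2+\pi,1-\pi,1-\pi,\pi)$. The estimate is $\hat\pi=0.6268$ and the observed information is $377.5$. In a regular exponential family the complete-data information at $\hat\pi$ does not depend on the data. It must therefore be at least the observed information of any hypothetical table with the same estimate. The table with proportions $(0,1-\hat\pi,0,\hat\pi)$ has information $197/\{\hat\pi(1-\hat\pi)\}=842.2$. Hence no regular completion has a rate below

$$1-377.5/842.2=0.55$$

for these counts. The five-cell completion of DLR has rate $0.13$, which is possible only because it is a curved family.

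Earlier work has optimized within particular collections of completions. Examples are the less informative hidden data of Fessler and Hero (1994), the working parameters of Meng and van Dyk (1997), and the parameter expansion of Liu, Rubin and Wu (1998); van Dyk and Meng (2010) give a review. We know of no earlier determination of the optimum over all regular, or all concave, completions.

Section 2 defines the two classes and two corresponding curvatures. Section 3 proves the lower bounds, which are elementary, and their converses, which are the main work. One consequence is that every uniformly analytic model is, on compact parameter sets, exactly a model for incomplete data from a regular exponential family of the same dimension. Section 4 shows that two familiar algorithms cannot be improved by any regular completion. All the results concern the local rate, not the progress made from a distant starting value.

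## 2. DEFINITIONS

Sample spaces are standard Borel, and $g(y|\phi)$ is positive and twice continuously differentiable in $\phi$. Write $\ell=\log g$, and let

$$s(y)=D\ell(y|\phi),\qquad J(y)=-D^2\ell(y|\phi)$$

be the score and the observed information. We assume that $Es=0$ and that $I=Ess^{\mathrm T}=EJ$ is finite and non-singular. The identity matrix is $\mathrm{Id}$, and $A\succeq B$ means that $A-B$ is positive semidefinite.

In a completion, $\eta$ ranges over an open convex set $\Omega\subset\mathbb R^m$ and $R$ is twice continuously differentiable. An iteration from $\phi$ starts at a *working value* $\eta(\phi)$ with $R(\eta(\phi))=\phi$, performs an E-step and an M-step, and maps the result back by $R$. At the working value we require that $DR$ have rank $r$, and that the Fisher information $V$ of $x$ be finite and non-singular. The completion is *unexpanded* if $m=r$ and $R$ is a diffeomorphism onto its range. The case $m>r$ is parameter expansion.

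The complete-data information about $\phi$ per observation, and the fraction of missing information, are

$$W=n^{-1}(DR\,V^{-1}DR^{\mathrm T})^{-1},\qquad \rho=\lambda_{\max}(\mathrm{Id}-W^{-1}I). \tag{2.1}$$

We call $1-\rho$ the *speed*.

A completion is *regular* if

$$f(x|\eta)=b(x)\exp\{\eta\cdot t(x)\}/a(\eta). \tag{2.2}$$

This is the first level of generality in DLR. By the formula of Sundberg (1974), the two steps together solve

$$D\log a(\eta^+)=D\log a(\eta)+DR^{\mathrm T}\sum s(y_i). \tag{2.3}$$

The Jacobian of the iteration in $\phi$ at a stationary point is therefore $\mathrm{Id}-(nW)^{-1}\sum J(y_i)$. Thus $\rho$ is the rate of DLR with the observed information replaced by its expectation.

A completion is *concave* if each $\log f(x|\eta)$ is concave and twice continuously differentiable in $\eta$, and (1.1) may be differentiated twice under the integral. This wider class contains the five-cell linkage model, the device of DLR for truncated exponential families, and their completion for iteratively reweighted least squares. In this class we complete each observation separately, so that we may take $n=1$.

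Let $\Gamma$ denote a linear map $\Gamma(s)=\sum_k s_k\Gamma^k$ from $\mathbb R^r$ to symmetric $r\times r$ matrices.

*Definition.* The number $\kappa_\infty(\phi)$ is the infimum of those $\kappa$ for which some $\Gamma$ satisfies

$$\kappa I\succeq J(y)+\Gamma(s(y))\quad\text{for almost all }y. \tag{2.4}$$

The number $\kappa_1(\phi)$ is the infimum of those $\kappa$ for which some $\Gamma$ and some matrix function $C(y)$ satisfy

$$\kappa I\succeq EC,\qquad C(y)\succeq0,\qquad C(y)\succeq J(y)+\Gamma(s(y))\quad\text{for almost all }y. \tag{2.5}$$

Apart from a linear transformation, a change of parameter adds a term $\Gamma(s)$ to $J$. Both numbers are therefore invariant, and $1\le\kappa_1\le\kappa_\infty\le\infty$. When $r=1$,

$$\kappa_\infty=\inf_\gamma\frac{\operatorname{ess\,sup}(J+\gamma s)}{I},\qquad \kappa_1=\inf_\gamma\frac{E(J+\gamma s)_+}{I}.$$

The curvature of Efron (1975) is the same infimum with a standard deviation in the numerator.

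For the constructions of regular completions we need a further assumption.

*Condition A (uniform analyticity).* The parameter space is $\mathbb R^r$. Each compact subset has a complex neighbourhood to which all the functions $\ell(y|\cdot)-\ell(y|0)$ extend holomorphically, with a bound independent of $y$.

Condition A holds for positive analytic models on finite sample spaces with parameter in $\mathbb R^r$. After reparametrization it holds for unknown mixing proportions and for the multivariate $t$. It excludes unbounded scores. The lower bounds do not use it.

## 3. GENERAL PROPERTIES

We begin with the lower bounds, then construct completions that approach them, and close with some remarks on related work.

*Theorem 1.*

(a) For every regular completion, whatever $m$ and $n$, there is a $\Gamma$ such that

$$W\succeq J(y)+\Gamma(s(y))\quad\text{for almost all }y. \tag{3.1}$$

Consequently $\rho\ge1-1/\kappa_\infty$.

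(b) For every concave completion of one observation, $\rho\ge1-1/\kappa_1$.

*Proof.* Put $P=nV^{-1}DR^{\mathrm T}W$, so that $DR\,P=\mathrm{Id}$ and $P^{\mathrm T}VP=nW$. With $\Gamma^k=-P^{\mathrm T}(D^2R_k)P$, the chain rule gives

$$-P^{\mathrm T}\{D^2_\eta\,\ell(y|R(\eta))\}P=J(y)+\Gamma(s(y)). \tag{3.2}$$

In case (a), $a(\eta)\prod g(y_i|R(\eta))$ is for almost every sample the Laplace transform of a positive measure. It is therefore log-convex. Since $D^2\log a=V$,

$$nW\succeq\sum_i\{J(y_i)+\Gamma(s(y_i))\}\quad\text{almost surely}.$$

The essential supremum of a sum of $n$ independent copies of a variable is $n$ times that of one copy. Applying this to the quadratic forms in a countable dense set of directions gives (3.1).

In case (b), let $S=D\log f(x|\eta)$ and put

$$C(y)=-P^{\mathrm T}E(DS|y)P,\qquad N(y)=P^{\mathrm T}\operatorname{var}(S|y)P.$$

Both matrices are positive semidefinite. Differentiating (1.1) twice, as in Louis (1982), gives

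$$C=N+J+\Gamma(s),\qquad EN=W-I,\qquad EC=W. \tag{3.3}$$

In both cases the bound on $\rho$ follows from $W\preceq I/(1-\rho)$. ∎

Averaging (3.1) removes $\Gamma$ and gives the form used in Section 1.

*Corollary 1.* If $(0,J^*)$ lies in the closed convex hull of the support of $(s,J)$, then $W\succeq J^*$ for every regular completion.

Theorem 1(a) uses only log-convexity. To reverse it we must produce actual Laplace transforms of positive measures, one for every sample. The next lemma gives a criterion. Let $\Omega=(-w,w)^m$, and for $\eta\in\Omega$ and $\omega\in\mathbb R^m$ write

$$d_j=w-|\eta_j|,\qquad \lambda(\eta,\omega)=\sum_j\log(1+\omega_j^2/d_j^2).$$

*Lemma 1.* Let $F$ be holomorphic on $\Omega+i\mathbb R^m$ and real on $\Omega$, and let $F\to+\infty$ at the boundary of $\Omega$. Suppose that there are $\alpha,M>0$ such that, for all $\eta\in\Omega$,

$$\operatorname{Re}F(\eta+i\omega)-F(\eta)\le-\alpha\lambda(\eta,\omega)\qquad(\omega\in\mathbb R^m), \tag{3.4}$$

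$$|F(\eta+z)-F(\eta)|\le M\qquad(z\in\mathbb C^m,\ |z_j|\le d_j/2). \tag{3.5}$$

Then for $n\ge n_0(\alpha,M,m)$ there is a positive function $p$ on $\mathbb R^m$ with $\int e^{\eta\cdot t}p(t)\,dt=e^{nF(\eta)}$ throughout $\Omega$.

*Proof.* For $n\alpha\ge1$ define

$$p(t)=(2\pi)^{-m}\int\exp\{nF(\eta+i\omega)-(\eta+i\omega)\cdot t\}\,d\omega. \tag{3.6}$$

By (3.4) the integral converges absolutely. By Cauchy's theorem, applied to one variable at a time, it does not depend on $\eta$. It is real by conjugate symmetry. Since $e^{\eta\cdot t}p(t)$ is bounded in $t$ for every $\eta$ in the open set $\Omega$, it is integrable for every such $\eta$. Fourier inversion now gives the stated transform.

To prove positivity, fix $t$ and take $\eta$ to minimize $nF(\eta)-\eta\cdot t$. Then $t=nDF(\eta)$. Write $du$ for the vector $(d_ju_j)$ in

$$\Phi(u)=F(\eta+i\,du)-F(\eta)-i\,du\cdot DF(\eta).$$

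A change of variables shows that $p(t)$ is a positive multiple of the integral of $\exp\{n\Phi(u/\sqrt n)\}$ over $u\in\mathbb R^m$.

By (3.5) and Cauchy's estimates, $\Phi(u)=-\frac12u^{\mathrm T}Bu+O(|u|^3)$ when $\max|u_j|\le\frac14$. Here $B$ is real, and both $B$ and the implied constant are bounded in terms of $M$ and $m$. By (3.4), $B\succeq2\alpha\,\mathrm{Id}$, and the integrand has modulus at most

$$\prod_j(1+u_j^2/n)^{-n\alpha}\le\prod_j(1+\alpha u_j^2)^{-1}.$$

The integral therefore differs from $(2\pi)^{m/2}(\det B)^{-1/2}$ by an amount that tends to zero uniformly in $F$ and $t$. This last quantity is bounded away from zero. ∎

The likelihood is controlled only near the real parameter space, whereas Lemma 1 involves arbitrarily large imaginary parts. We therefore use maps whose imaginary parts stay small. For a small $\delta>0$ put $w=\delta^3$ and $c=\delta^9$, and on $|\operatorname{Re}z|<w$ define

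$$\beta(z)=c^2\log\frac{w+z}{w-z},\qquad v(z)=\delta\sinh\frac z\delta,\qquad h(z)=-\log\Big(1-\frac zw\Big)-\log\Big(1+\frac zw\Big).$$

For vector arguments, $\beta$ and $v$ act on each coordinate and $h$ is summed over coordinates. The map $\beta$ sends $(-w,w)$ onto the whole real line, while $v$ makes small displacements and has $v'(0)=1$. Direct calculation gives

$$\operatorname{Re}h(\eta+i\omega)-h(\eta)\le-\tfrac12\lambda(\eta,\omega),\qquad cD^2h(0)=2w\,\mathrm{Id}. \tag{3.7}$$

*Lemma 2.* Let $H(\beta,v)$ be holomorphic and bounded by $C_0$ on $\{|\operatorname{Im}\beta_j|<\delta_0,\ |v_j|<\delta_0\}\subset\mathbb C^{2r}$, and real at real points. Let $\zeta,\xi\in(-w,w)^r$ and $\omega,\omega'\in\mathbb R^r$, and put $q=\operatorname{Im}v(\xi+i\omega')$. If $\delta$ is small enough, then $|q_j|\le(1+\delta)\min(|\omega'_j|,\delta)$ and

$$\begin{aligned}&\operatorname{Re}H(\beta(\zeta+i\omega),v(\xi+i\omega'))-H(\beta(\zeta),v(\xi))\\&\qquad\le-\tfrac12q^{\mathrm T}D_v^2H(\beta(\zeta),0)\,q+C_1\delta|\omega'|^2+C_1c^2\lambda(\zeta,\omega).\end{aligned} \tag{3.8}$$

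The constant $C_1$ and the threshold for $\delta$ depend only on $C_0$, $\delta_0$ and $r$.

*Proof.* Write the increments of $\beta$ and $v$ as $p_\beta+iq_\beta$ and $p_v+iq$, and put $\lambda=\lambda(\zeta,\omega)$. Take real and imaginary parts of the logarithms, and use $\arctan^2u\le\log(1+u^2)$. This gives

$$|p_\beta|\le c^2\lambda,\qquad|q_\beta|^2\le4c^4\lambda,\qquad|q_{\beta,j}|\le\pi c^2.$$

The identity $\sinh(a+ib)=\sinh a\cos b+i\cosh a\sin b$ gives the stated bound on $q$. It also gives $|p_v|\le\delta|\omega'|^2$, and shows that $|v|\le2\delta$ in each coordinate.

Thus all the points concerned lie in the domain with $\delta_0$ halved, where the first three derivatives of $H$ are bounded. Move first by the real increments and then by the imaginary ones. The real move changes $H$ and its Hessian by $O(|p_\beta|+|p_v|)$. In the imaginary move, which has size $O(\delta)$, the linear term has no real part. Replacing $v(\xi)$ by $0$ changes the Hessian by $O(\delta)$. Finally, $|q_\beta||q|\le\delta|q|^2+|q_\beta|^2/\delta$. The left side of (3.8) is therefore

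$$-\tfrac12q^{\mathrm T}D_v^2H(\beta(\zeta),0)\,q+O\big(|p_\beta|+|p_v|+\delta|q|^2+|q_\beta|^2/\delta\big),$$

and (3.8) follows. ∎

*Theorem 2.* Assume Condition A, and let $K$ be compact and $\varepsilon>0$. For every sufficiently large $n$ there is a regular completion with $m=2r$, and with working values smooth in $\phi$, such that

$$\rho(\phi)\le1-1/\kappa_\infty(\phi)+\varepsilon\quad\text{for all }\phi\in K.$$

*Proof.* We first show that $\kappa_\infty$ is continuous. On compact sets $s$ and $J$ are bounded and equicontinuous in $\phi$, uniformly in $y$, and $I$ is continuous. So $\kappa_\infty$ is finite. If $(\kappa,\Gamma)$ satisfies (2.4) at $\phi$, then $(\kappa+\varepsilon,\Gamma)$ satisfies it nearby, with the same exceptional null set. This gives upper semicontinuity.

Conversely, suppose $(\kappa_j,\Gamma_j)$ satisfies (2.4) at $\phi_j\to\phi$, with $\kappa_j$ bounded. For fixed $u$, write $u^{\mathrm T}\Gamma_j(s)u=e_j\cdot s$. This variable is bounded above uniformly in $j$ and has mean zero, so $E|e_j\cdot s|$ is bounded. Since $e_j^{\mathrm T}Ie_j\le|e_j|\sup|s|\,E|e_j\cdot s|$, the $e_j$ are bounded. Hence the $\Gamma_j$ are bounded, and passing to a subsequence gives lower semicontinuity.

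Choose $T$ with $K\subset(-T,T)^r$. Condition (2.4) is convex in $\Gamma$. A finite partition of unity therefore gives a continuous $\Gamma_\phi$ that satisfies it on $[-T,T]^r$ with $\kappa=\kappa_\infty+\varepsilon$. Approximate $\Gamma_\phi$ and $\{(\kappa_\infty+2\varepsilon)I\}^{-1/2}$ by polynomials in $\phi$, written $\Gamma_\phi$ and $L_\phi$. We obtain

$$J(y)+\Gamma_\phi(s(y))\preceq(L_\phi L_\phi^{\mathrm T})^{-1}\preceq(\kappa_\infty+3\varepsilon)I \tag{3.9}$$

for all $\phi\in[-T,T]^r$ and all $y$ outside one null set, which we discard.

With $\phi=T\tanh\beta$ in each coordinate, define

$$\Psi(\beta,v)=\phi+L_\phi v-\tfrac12\big(v^{\mathrm T}L_\phi^{\mathrm T}\Gamma^k_\phi L_\phi v\big)_{k=1}^r,$$

$$H_{\mathbf y}(\beta,v)=n^{-1}\sum_i\{\ell(y_i|\Psi(\beta,v))-\ell(y_i|0)\}. \tag{3.10}$$

By Condition A, Lemma 2 applies to $H_{\mathbf y}$ with constants independent of $n$ and $\mathbf y$. For real $\beta$, (3.9) gives

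$$-D_v^2H_{\mathbf y}(\beta,0)=n^{-1}\sum_iL_\phi^{\mathrm T}\{J(y_i)+\Gamma_\phi(s(y_i))\}L_\phi\preceq\mathrm{Id}. \tag{3.11}$$

For $\eta=(\zeta,\xi)\in\Omega=(-w,w)^{2r}$ put

$$R(\eta)=\Psi(\beta(\zeta),v(\xi)),\qquad A(\eta)=\tfrac12(1+\varepsilon)\,\xi\cdot\xi+c\,h(\eta),$$

$$F_{\mathbf y}(\eta)=A(\eta)+H_{\mathbf y}(\beta(\zeta),v(\xi)).$$

By (3.7), (3.8) and (3.11), the imaginary displacement $i(\omega,\omega')$ changes $\operatorname{Re}F_{\mathbf y}$ by at most

$$-\tfrac12\{1+\varepsilon-(1+\delta)^2-2C_1\delta\}|\omega'|^2-(\tfrac12c-C_1c^2)\,\lambda(\eta,(\omega,\omega')).$$

Fix $\delta$ so small that (3.4) holds with $\alpha=c/4$. The function $H_{\mathbf y}$ is bounded, and each logarithm in $h$ changes by a bounded amount under the displacements in (3.5). So (3.5) holds with $M$ independent of $n$ and $\mathbf y$. Also $F_{\mathbf y}\to\infty$ at the boundary.

For large $n$, Lemma 1 supplies positive functions $p_{\mathbf y}$, which are measurable in $\mathbf y$ by (3.6). Take $x=(\mathbf y,t)$ and

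$$f(x|\eta)=\Big\{p_{\mathbf y}(t)\prod_ig(y_i|0)\Big\}\exp\{\eta\cdot t-nA(\eta)\}. \tag{3.12}$$

Integration over $t$ gives exactly $\prod g(y_i|R(\eta))$. Thus (3.12) is a regular completion, and $V=nD^2A$.

For $\phi\in K$ use the working value $(\zeta,0)$ with $T\tanh\beta(\zeta)=\phi$. There $D_\xi R=L_\phi$. The matrix $D^2A$ is diagonal, and its $\xi$-block is $(1+\varepsilon+2w)\,\mathrm{Id}$. By (2.1) and (3.9),

$$W\preceq(1+\varepsilon+2w)(L_\phi L_\phi^{\mathrm T})^{-1}\preceq(1+\varepsilon+2w)(\kappa_\infty+3\varepsilon)I.$$

Since $\varepsilon$ and $w$ may be taken arbitrarily small, the theorem follows. ∎

In (3.12), $\Omega$ is the whole natural parameter space, because $A\to\infty$ at its boundary. The iteration (2.3) needs only the observed score, and it separates into scalar equations of degree at most three, each with exactly one root in $(-w,w)$. The bound is thus approached with explicit E- and M-steps. These steps may be very short far from the maximum, and we do not propose them for practical use.

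At a single parameter value, expansion is unnecessary.

*Theorem 3.* Assume Condition A, and fix $\phi_0$, a compact $K$ and $\varepsilon>0$. For every sufficiently large $n$ there is an unexpanded regular completion with $R(\Omega)\supset K$ and $\rho(\phi_0)\le1-1/\kappa_\infty(\phi_0)+\varepsilon$.

*Proof.* Take $L$ and $\Gamma$ satisfying (3.9) at $\phi_0$, and put

$$\psi(u)=\phi_0+Lu-\tfrac12e^{-\Theta\,u\cdot u}\big(u^{\mathrm T}L^{\mathrm T}\Gamma^kLu\big)_{k=1}^r. \tag{3.13}$$

This map is entire. On $\mathbb R^r$ its derivative is $L+O(\Theta^{-1/2})$, so for large $\Theta$ it is a diffeomorphism of $\mathbb R^r$. Choose $T$ with $\psi((-T,T)^r)\supset K$.

Repeat the last construction with $\Psi(\beta,v)=\psi(v+T\tanh\beta)$ and with $\zeta=\xi=\eta\in(-w,w)^r$. Since $v+T\tanh\beta$ has positive derivative in each coordinate, $R$ is a diffeomorphism onto a set containing $K$.

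Now (3.11) is known only at $\beta=0$. To compensate, take $A(\eta)=\frac12(1+\varepsilon)\,\eta\cdot\eta+c\,h(\eta)+G(\eta)$, where

$$G(\eta)=e^{-\Lambda w/4}e^{\eta\cdot\eta/2}\sum_j\cosh(\Lambda\eta_j).$$

This function satisfies

$$\operatorname{Re}G(\eta+i\omega)-G(\eta)\le-(1-e^{-|\omega|^2/2})\,G(\eta). \tag{3.14}$$

As $\Lambda\to\infty$, we have $D^2G(0)\to0$, while $G\to\infty$ uniformly on $\max|\eta_j|\ge w/2$.

If $\max|\eta_j|\le w/2$, then $\beta(\eta)=O(c^2)$, and (3.11) holds up to an error $O(c^2)$. So (3.4) follows as before for small $\delta$, whatever the value of $\Lambda$. Fix such a $\delta$. For the remaining $\eta$, the first term on the right of (3.8) is $O(\min(|\omega|^2,1))$, and (3.14) absorbs it when $\Lambda$ is large. As $G$ is entire, (3.5) still holds.

Hence (3.12) is again a completion. At $\eta=0$ we have $R=\phi_0$ and $DR=(1+2Tc^2/w)L$. Also $D^2A(0)=(1+\varepsilon+2w)\,\mathrm{Id}+D^2G(0)$, and the conclusion follows from (3.9). ∎

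A completion of a large sample also completes any smaller one, which gives the following.

*Corollary 2.* Under Condition A, for every $n\ge1$ and every compact parameter set, the sample is incomplete data from an $r$-dimensional regular exponential family.

Theorem 3 cannot in general be made uniform in $\phi$, as the next result shows. So although expansion does not improve the best large-sample rate at one point, it can improve the best rate guaranteed over a range.

*Theorem 4.* Let $g(y|\phi)=g_0(y-\phi)$ on the line, where $g_0$ is symmetric with characteristic function $\hat g_0$. Suppose that

$$\tau=\liminf_{u\to\infty}u^{-1}\log\{1/|\hat g_0(u)|\}$$

is positive and finite, and let $0<\gamma_0<\pi/(2\tau)$. There is a $T$, depending only on $\gamma_0$ and $\tau$, with the following property. For any $n$, every unexpanded regular completion with $R(\Omega)\supset[-T,T]$ satisfies

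$$W\ge\operatorname{ess\,sup}(J+\gamma_0|s|)$$

at some $\phi\in[-T,T]$.

*Proof.* Taking the expectation of $e^{iuy_1}$ gives

$$a(\eta)e^{iuR(\eta)}\hat g_0(u)=\int e^{iuy_1(x)}e^{\eta t(x)}b(x)\,dx. \tag{3.15}$$

The right side is holomorphic on $\Omega+i\mathbb R$, with modulus at most $a(\operatorname{Re}\eta)$. For each small $u\ne0$, therefore, $iuR'$ extends as the logarithmic derivative of a meromorphic function. Its poles are simple and have integer residues. As this holds for all small $u$, there are no poles, and $R$ extends holomorphically to the strip.

Now let $u\to\pm\infty$ in (3.15), along a sequence realizing $\tau$. We find that $|\operatorname{Im}R|\le\tau$ wherever $a\ne0$, and hence everywhere. Thus $\tanh\{\pi R/(4\tau)\}$ has modulus at most one.

By an affine change of $\eta$, arrange that $R(0)=0$ and $R'(0)=1$. Let $\eta_*$ be the distance from $0$ to the complement of $\Omega$. Schwarz's lemma gives $\eta_*\le4\tau/\pi$. By symmetry we may suppose that $\eta_*$ is the right end of $\Omega$. The same lemma gives $\tanh\{\pi R(\eta)/(4\tau)\}\le\eta/\eta_*$ for $\eta\ge0$. In terms of the inverse function $\eta(\phi)$,

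$$\eta_*-\eta(\phi)\le(8\tau/\pi)\,e^{-\pi\phi/(2\tau)}\qquad(0\le\phi\le T). \tag{3.16}$$

Put $\gamma=R''/R'^2=-(d/d\phi)\log\eta'(\phi)$. If $|\gamma|\le\gamma_0$ on $[0,T]$, then $\eta'(\phi)\ge e^{-\gamma_0\phi}$, and so $\eta_*-\eta(T-1)\ge e^{-\gamma_0T}$. For large $T$ this contradicts (3.16).

Hence $|\gamma|>\gamma_0$ somewhere. At that point (3.1) reads $W\ge J-\gamma s$. The result follows because $J$ is even and $s$ is odd in $y-\phi$. ∎

We turn to the converse of Theorem 1(b), which needs no analyticity.

*Theorem 5.* Let the parameter space be $\mathbb R^r$, and fix $\phi_0$, a compact $K$ and $\varepsilon>0$. There is an unexpanded concave completion of one observation with $R(\Omega)\supset K$ and $\rho(\phi_0)\le1-1/\kappa_1(\phi_0)+\varepsilon$.

*Proof.* Choose $\Gamma$ and $C$ satisfying (2.5) with $\kappa=\kappa_1+\varepsilon$. Let $R$ be the map (3.13) with $L=\mathrm{Id}$, restricted to a sufficiently large bounded cube $\Omega$ about $0$. Put

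$$\ell_y(\eta)=\ell(y|R(\eta)),\qquad N_y=C(y)-J(y)-\Gamma(s(y))+\varepsilon\,\mathrm{Id}.$$

Then $N_y$ is positive definite, and $D^2\ell_y(0)-N_y\preceq-\varepsilon\,\mathrm{Id}$.

Choose $w=w(y)$ so that $D^2\ell_y\preceq N_y$ on $\max|\eta_j|\le w/2$. Expanding (3.14) about $\omega=0$ shows that $D^2G\succeq G\,\mathrm{Id}$. We may therefore choose $\Lambda=\Lambda(y)$ so that $D^2G\succeq D^2\ell_y$ on the rest of $\Omega$, while $D^2G(0)\preceq\varepsilon\,\mathrm{Id}$. Taking $w$ and $\Lambda$ from countable sets makes these choices measurable.

The function

$$A_y(\eta)=\tfrac12\eta^{\mathrm T}N_y\eta+G(\eta)-G(0)$$

is the cumulant generating function of a normal vector plus an independent compound Poisson vector. Given $y$, let $z$ follow the natural exponential family generated by this law, and take $x=(y,z)$. The complete-data log-likelihood is $\ell_y(\eta)-A_y(\eta)+\eta\cdot z$, which is concave. Its information at $0$ is

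$$I+E\,D^2A_y(0)\preceq EC+2\varepsilon\,\mathrm{Id}.$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

The restriction to separately completed observations matters in the concave class. If the whole sample is treated as one observation, we may take $C$ to be the positive part of $\sum J(y_i)$, and the law of large numbers gives $\kappa_1\to1$. By Theorem 1(a), no such escape is available in the regular class.

Several ingredients above are borrowed. The convexity behind Theorem 1(a) is in Sundberg (1974) and DLR, and Kunstner, Kumar and Schmidt (2021) use it to treat a given EM algorithm as mirror descent. Böhning and Lindsay (1988) and de Leeuw and Lange (2009) study curvature bounds for quadratic surrogates, without requiring that complete data exist. Lemma 1 is a saddlepoint argument in the manner of Daniels (1954). Related criteria for the positivity of coefficients of high powers were given by De Angelis (2003) and Bergweiler and Eremenko (2015).

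## 4. EXAMPLES

### 4.1. *Genetic Linkage*

Here $J=s^2$, and $s$ takes the values $1/(2+\pi)$, $-1/(1-\pi)$ and $1/\pi$. Weights $1-\pi$ and $\pi$ on the last two give mean score zero. Corollary 1 then gives $W\ge1/\{\pi(1-\pi)\}$, which justifies the calculation in Section 1.

Equality is attained at every $\pi$ by a simple completion. For each animal, toss a coin with probability $\pi$ of heads. Draw the cell from $(\frac34,0,0,\frac14)$ after a head and from $(\frac12,\frac14,\frac14,0)$ after a tail.

Since $J\ge0$, we have $\kappa_1=1$. So the two classes of completions can have very different optima.

### 4.2. *Finite Mixtures*

Let $g$ be the mixture $\sum_k\pi_kN_p(\mu_k,\mathrm{Id})$, with unknown distinct means and with positive weights, known or unknown. Let $U$ be the space orthogonal to all the differences $\mu_j-\mu_k$, and suppose that $q=\dim U\ge2$. Let $z$ be the projection of $y-\mu_1$ on $U$. It is standard normal and independent of the remaining part $y'$ of $y$. The posterior probabilities $\gamma_k$ of the components depend only on $y'$.

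Fix numbers $c_k$, not all zero. For a matrix $B$ and a unit vector $u\in U$, let $B[u]$ be the quadratic form of $B$ in the direction that moves each $\mu_k$ by $c_ku$. Put

$$i_c=E\Big(\sum c_k\gamma_k\Big)^2,\qquad w_c=\sum\pi_kc_k^2.$$

Then $I[u]=i_c$. The usual completion by component labels has $W[u]=w_c$, so its speed in these directions is $i_c/w_c$.

*Corollary 3.* In this model every concave completion of one observation satisfies

$$1-\rho\le\frac q{q-1}\,\frac{i_c}{w_c}. \tag{4.2.1}$$

*Proof.* Differentiation gives

$$J[u]=\sum\gamma_kc_k^2-\Big\{\sum\gamma_kc_k^2-\Big(\sum\gamma_kc_k\Big)^2\Big\}(u\cdot z)^2.$$

Let $e_1,\ldots,e_q$ be an orthonormal basis of $U$, and put $\hat z=z/|z|$. The matrices $N$ and $C$ in (3.3) are positive semidefinite, so

$$\sum_jN[e_j]\ge N[\hat z]\ge-J[\hat z]-\Gamma(s)[\hat z].$$

The score is the sum of a centred function of $y'$ and a function that is odd in $z$. Hence $E\,\Gamma(s)[\hat z]=0$. Taking expectations gives

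$$\sum_jW[e_j]-qi_c\ge q(w_c-i_c)-w_c.$$

Thus $W[e_j]\ge(1-1/q)w_c$ for some $j$, which implies (4.2.1). ∎

The same proof applies to $\frac12N_p(\theta,\mathrm{Id})+\frac12N_p(-\theta,\mathrm{Id})$ with $\theta\ne0$, taking $c=(1,-1)$ and $q=p-1$. Here the label completion has $W=\mathrm{Id}$, and its missing information is $E\{yy^{\mathrm T}\operatorname{sech}^2(\theta\cdot y)\}$. Its slowest directions are those in $U$, because the density proportional to $e^{-u^2/2}\operatorname{sech}(|\theta|u)$ has variance below one. So for $p\ge3$, no concave completion of separate observations exceeds the speed of the usual algorithm by more than the factor $(p-1)/(p-2)$, however much the components overlap.

Among regular completions of this symmetric mixture, the usual one is exactly optimal for every $p$ and $n$. At $y=0$ we have $(s,J)=(-\theta,\mathrm{Id})$. At $y=T\theta$ with $T\to\infty$, the score is a positive multiple of $\theta$ and $J\to\mathrm{Id}$. Corollary 1 gives $W\succeq\mathrm{Id}$.

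### 4.3. *The t Distribution*

Consider the $p$-variate $t$ with known degrees of freedom $\nu$ and unknown location and scatter. Put $z=(y,1)$ and $k=(\nu+p)/2$. The density is proportional to $(z^{\mathrm T}Qz)^{-k}$, where the positive definite matrix $Q$ is determined up to scale.

Adjoining a weight $\chi>0$, with joint density proportional to $\chi^{k-1}\exp(-\chi z^{\mathrm T}Qz)$, gives a regular completion with $m=r+1$. Its EM algorithm is the modified reweighting scheme of Kent, Tyler and Vardi (1994), as Liu, Rubin and Wu (1998) explained. Meng and van Dyk (1997) proved that scheme best within a one-parameter collection of completions.

*Corollary 4.* Every regular completion of the multivariate $t$, for any $m$ and $n$, has $W\succeq(1+1/k)I$, and hence

$$\rho\ge\frac2{\nu+p+2}.$$

The scheme of Kent, Tyler and Vardi attains equality at every parameter value.

*Proof.* Fix $Q$, and put $u=z/(z^{\mathrm T}Qz)^{1/2}$ and $M=Euu^{\mathrm T}$. Parametrize the model locally by $Q+B$, where $B$ is symmetric and $\operatorname{tr}(BM)=0$. The log-likelihood ratio is

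$$-k\log(1+u^{\mathrm T}Bu)-\log E(1+u^{\mathrm T}Bu)^{-k}.$$

So the score and the observed information in direction $B$ are

$$s[B]=-k\,u^{\mathrm T}Bu,\qquad J[B]=(1+1/k)I[B]-s[B]^2/k. \tag{4.3.1}$$

Given $B$, choose a square matrix $X$ with $XX^{\mathrm T}=M$ and $X^{\mathrm T}BX$ diagonal. That diagonal matrix has trace zero. Hence each vector $X\sigma$, for $\sigma\in\{\pm1\}^{p+1}$, satisfies $(X\sigma)^{\mathrm T}B(X\sigma)=0$. The outer products of these vectors average to $M$.

Rescale them to satisfy $u^{\mathrm T}Qu=1$, and give them weights $2^{-p-1}(X\sigma)^{\mathrm T}Q(X\sigma)$, which sum to $\operatorname{tr}(QM)=1$. Up to sign, they lie in the support of $u$. Under these weights $uu^{\mathrm T}$ has mean $M$, so the whole score has mean zero, while $s[B]$ vanishes at every point. Corollary 1 and (4.3.1) give $W[B]\ge(1+1/k)I[B]$.

For the completion by $\chi$, the information in direction $B$ is $k(k+1)E(u^{\mathrm T}Bu)^2=(1+1/k)I[B]$. Allowing the scale of $Q$ to vary cannot increase the information about $B$, so equality holds. ∎

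Finally, take $p=1$ with the scale known to be one. Then

$$s=\frac{(\nu+1)(y-\phi)}{\nu+(y-\phi)^2},\qquad J=\frac{(\nu+1)\{\nu-(y-\phi)^2\}}{\{\nu+(y-\phi)^2\}^2},\qquad I=\frac{\nu+1}{\nu+3}.$$

The maximum of $J$ occurs where $s=0$, so $\kappa_\infty=(\nu+3)/\nu$. By Theorem 2, in large samples an expanded regular completion has $\rho\le3/(\nu+3)+\varepsilon$ throughout any given bounded interval.

Theorem 4 applies with $\tau=\sqrt\nu$. At $y-\phi=\sqrt\nu\tan(\pi/12)$,

$$J+\frac{\pi}{2\tau}|s|=\frac{\nu+1}{\nu}\cdot\frac{3+2\sqrt3+\pi}{8}>\frac65\cdot\frac{\nu+1}{\nu}.$$

On a sufficiently long interval, therefore, every unexpanded regular completion has

$$\rho>1-\frac{5\nu}{6(\nu+3)}>\frac16$$

somewhere. This holds for every sample size, and however near the $t$ distribution is to the normal.
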